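# Residual Risk by One Separation: A Short Proof of Its Properties and Dual Expression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar and Royset attach a measure of residual risk to every regular measure of regret on $\mathcal L^2$ and every finite-dimensional, square-integrable random vector. We give a short proof of their theorem on its fundamental properties. One separating hyperplane in a finite-dimensional space, together with the Fenchel–Moreau formula, shows that residual risk is both an attained minimum and a supremum of continuous affine functionals. The properties are then read off without minimizing sequences. The same identity gives the dual expression by moment matching, which previously had a separate proof. The random vector may be degenerate, and the corresponding measure of risk may take the value $\infty$.

**Keywords:** residual risk, risk quadrangle, generalized regression, separation, conjugate duality

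## 1 Introduction

A random loss $Y$ can often be offset, or predicted, by an affine function of other random variables $X_1,\dots,X_n$. The *residual risk* of Rockafellar and Royset [8] quantifies what remains when that function is chosen optimally. The notion grew out of risk-tuned regression [10] and the risk quadrangle [9]; see [5, 11] for later developments. The main theorem about it [8, Theorem 3.4] lists seven properties. The substantial ones are that an optimal function exists and that the optimal value is lower semicontinuous in $Y$.

The proof in [8], the only proof of the whole theorem that we know, rests on a compactness lemma. A sequence of regression coefficients is supposed unbounded and normalized, and a limit along a subsequence yields a contradiction. That lemma is applied once for attainment and again for closedness, first in the scalar case to set up the quadrangle and then in general. A further repetition is invoked for the alternative formulae. The dual expression [8, Theorem 6.1] is proved separately, for finite measures of risk, through a perturbation function, a Lagrangian, and two theorems from [7].

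One could instead quote a closedness criterion stated in terms of recession cones, such as Dieudonné's [3], but that moves the compactness argument into the citation. Conditions of this kind also give the existence of optimal payoffs for risk measures with several eligible assets [1]. For those measures, dual representations are derived in [4] under lower semicontinuity.

We begin with the dual problem, which has only finitely many constraints. The normal vector of one separating hyperplane supplies an optimal regression function and shows that there is no duality gap. The hyperplane cannot be vertical, because a regular measure of error vanishes only at zero. This one step replaces the compactness lemma, each of the above applications of it, and the separate duality proof. It uses the Fenchel–Moreau formula, which is standing background in [8] although not needed for the proof of Theorem 3.4 there.

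The device is classical. It is the usual construction of a Lagrange multiplier, applied to a problem that is partially finite in the sense of Borwein and Lewis [2]. It is also well known that a qualification on the dual side yields primal attainment [6, Theorem 31.1]. Our contribution is the resulting proof for residual risk, in which the axioms supply the qualification in one line. No result of [8] is used.

Section 2 fixes the terminology and states the two standard facts we need. Section 3 proves the main theorem, and Section 4 records the dual expression.

## 2 Preliminaries and Corresponding Measures

Let $\mathcal L^2$ be the Hilbert space of square-integrable random variables on a probability space, with inner product $E[QY]$. Random variables that agree almost surely are identified. A functional $\mathcal F:\mathcal L^2\to(-\infty,\infty]$ is

- *closed* if it is lower semicontinuous;
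- *constancy equivalent* if $\mathcal F(c_0)=c_0$ for every constant $c_0$;
- *positively homogeneous* if $\mathcal F(\lambda Y)=\lambda\mathcal F(Y)$ for $\lambda\ge0$, where $0\cdot\infty=0$;
- *monotonic* if $Y\le Y'$ implies $\mathcal F(Y)\le\mathcal F(Y')$.

A *regular measure of error* is a closed convex functional $\mathcal E:\mathcal L^2\to[0,\infty]$ that vanishes at $0$ and nowhere else. The *corresponding* measures of regret, deviation, and risk are

$$
\mathcal V(Y)=E[Y]+\mathcal E(Y),\qquad
\mathcal D(Y)=\inf_{c_0\in\mathbb R}\mathcal E(Y-c_0),\qquad
\mathcal R(Y)=E[Y]+\mathcal D(Y). \tag{1}
$$

The *regular measures of regret* are exactly the functionals $\mathcal V$ of this form. Any four regular measures in correspondence in the sense of [8] satisfy (1). We assume nothing else about $\mathcal D$ and $\mathcal R$, not even that the infimum in (1) is attained.

The conjugate of $\mathcal F$ is the convex functional $\mathcal F^*(Q)=\sup_Y\{E[QY]-\mathcal F(Y)\}$, and $\operatorname{dom}\mathcal F^*=\{Q\mid \mathcal F^*(Q)<\infty\}$. Since $\mathcal E\ge0$ and $\mathcal E(0)=0$,

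$$
\mathcal E^*\ge0\quad\text{and}\quad\mathcal E^*(0)=0. \tag{2}
$$

We use two standard facts.

**Fenchel–Moreau formula** [7, Theorem 5]. If $\mathcal F:\mathcal L^2\to(-\infty,\infty]$ is closed, convex, and not identically $\infty$, then

$$
\mathcal F(Y)=\sup_{Q\in\operatorname{dom}\mathcal F^*}\{E[QY]-\mathcal F^*(Q)\}\quad\text{for all }Y\in\mathcal L^2. \tag{3}
$$

**Separation** [6, Theorem 11.3]. If a nonempty convex subset $C$ of a finite-dimensional inner product space omits the origin, then some nonzero vector has a nonnegative inner product with every point of $C$.

## 3 Residual Risk

### 3.1 Definition

For $X=(X_1,\dots,X_n)\in\mathcal L^2_n:=(\mathcal L^2)^n$, the affine functions of $X$ form the finite-dimensional subspace

$$
\mathcal Y(X)=\{c_0+\langle c,X\rangle\mid c_0\in\mathbb R,\ c\in\mathbb R^n\}\subset\mathcal L^2.
$$

**3.1 Definition** (residual risk [8]) *The residual risk of $Y\in\mathcal L^2$ with respect to $X\in\mathcal L^2_n$, under a regular measure of regret $\mathcal V$, is*

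$$
\mathcal R(Y|X)=\inf_{Z\in\mathcal Y(X)}\{E[Z]+\mathcal V(Y-Z)\}. \tag{4}
$$

### 3.2 Separation and Basic Properties

All the analysis is in the following lemma.

**3.2 Lemma** *If $\mathcal E$ is a regular measure of error and $\mathcal Y$ is a finite-dimensional subspace of $\mathcal L^2$, then for every $Y\in\mathcal L^2$,*

$$
\min_{Z\in\mathcal Y}\mathcal E(Y-Z)=\sup_{Q\perp\mathcal Y}\{E[QY]-\mathcal E^*(Q)\}.
$$

*The minimum is attained, and the common value may be $\infty$.*

**Proof.** Call the supremum $m$; by (2), $m\ge0$. For $Q\perp\mathcal Y$ and $Z\in\mathcal Y$,

$$
E[QY]-\mathcal E^*(Q)=E[Q(Y-Z)]-\mathcal E^*(Q)\le\mathcal E(Y-Z).
$$

It therefore suffices to find $Z\in\mathcal Y$ with $\mathcal E(Y-Z)\le m$, and we may assume $m<\infty$.

Let $P$ be the orthogonal projection onto $\mathcal Y$, and put

$$
C=\{(PQ,t)\mid Q\in\operatorname{dom}\mathcal E^*,\ \ t>m-E[QY]+\mathcal E^*(Q)\}\subset\mathcal Y\times\mathbb R.
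$$

This set is nonempty by (2), is convex because $\mathcal E^*$ is, and omits the origin by the definition of $m$. Separation gives a nonzero $(Z,s)\in\mathcal Y\times\mathbb R$ with $E[(PQ)Z]+st\ge0$ on $C$. Here $E[(PQ)Z]=E[QZ]$, and $s\ge0$ because $t$ can be arbitrarily large. Letting $t$ decrease to its lower bound gives

$$
E[Q(sY-Z)]-s\,\mathcal E^*(Q)\le sm\quad\text{for all }Q\in\operatorname{dom}\mathcal E^*. \tag{5}
$$

If $s=0$, then (5), (2), and (3) give $\mathcal E(-Z)\le0$. Hence $Z=0$, contrary to $(Z,s)\ne0$. So $s>0$, and we may scale $(Z,s)$ to make $s=1$. Then (5) and (3) give $\mathcal E(Y-Z)\le m$. $\square$

The next statement is [8, Theorem 3.4], with its parts numbered as they are there. In [8], part (vi) and the strict inequality in (vii) assume that $X$ is *nondegenerate*, meaning that $1,X_1,\dots,X_n$ are linearly independent. That assumption could also be removed by discarding redundant components of $X$. Here it never arises.

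**3.3 Theorem** (properties of residual risk) *Let $X\in\mathcal L^2_n$, let $\mathcal E$ be a regular measure of error, and let $\mathcal V,\mathcal D,\mathcal R$ correspond to it by (1). The following hold for all $Y\in\mathcal L^2$.*

*(i) Residual risk has the alternative formulae*

$$
\begin{aligned}
\mathcal R(Y|X)&=\inf_{c\in\mathbb R^n}\{\langle c,E[X]\rangle+\mathcal R(Y-\langle c,X\rangle)\}\\
&=E[Y]+\inf_{c\in\mathbb R^n}\mathcal D(Y-\langle c,X\rangle)\\
&=E[Y]+\inf_{c_0\in\mathbb R,\,c\in\mathbb R^n}\mathcal E(Y-c_0-\langle c,X\rangle).
\end{aligned}
$$

*(ii) $E[Y]\le\mathcal R(Y|X)\le\mathcal R(Y)\le\mathcal V(Y)$.*

*(iii) $\mathcal R(\cdot|X)$ is convex and constancy equivalent.*

*(iv) Positive homogeneity and monotonicity each pass from $\mathcal V$ to $\mathcal R(\cdot|X)$.*

*(v) For constant $X$, $\mathcal R(Y|X)=\mathcal R(Y)$.*

*(vi) $\mathcal R(\cdot|X)$ is closed, and the infima in (4) and (i) are all attained.*

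*(vii) $\mathcal R(Y|X)=E[Y]$ for $Y\in\mathcal Y(X)$, and $\mathcal R(Y|X)>E[Y]$ otherwise.*

**Proof.** For $Z=c_0+\langle c,X\rangle$, the objective in (4) equals $E[Y]+\mathcal E(Y-Z)$. By (1), its infimum over $c_0$ alone is

$$
E[Y]+\mathcal D(Y-\langle c,X\rangle)=\langle c,E[X]\rangle+\mathcal R(Y-\langle c,X\rangle).
$$

Taking the infimum over $c$ proves (i). Lemma 3.2 now gives

$$
\mathcal R(Y|X)-E[Y]=\min_{Z\in\mathcal Y(X)}\mathcal E(Y-Z)=\sup_{Q\perp\mathcal Y(X)}\{E[QY]-\mathcal E^*(Q)\}. \tag{6}
$$

Thus $\mathcal R(\cdot|X)$ is a supremum of continuous affine functionals, and hence is closed and convex. A minimizer $Z=c_0+\langle c,X\rangle$ in (6) attains the infima over $(c_0,c)$, so its slope $c$ attains those over $c$. This proves (vi).

Since $\mathcal E$ vanishes exactly at $0$, the minimum in (6) is zero for $Y\in\mathcal Y(X)$ and positive otherwise. This is (vii). It also completes (iii), because $\mathcal Y(X)$ contains the constants.

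The inclusions $\mathcal Y(X)\supset\mathbb R\supset\{0\}$ give

$$
0\le\min_{Z\in\mathcal Y(X)}\mathcal E(Y-Z)\le\mathcal D(Y)\le\mathcal E(Y),
$$

with equality in the middle when $X$ is constant. Adding $E[Y]$ yields (ii) and (v).

For (iv), if $\mathcal V$ is monotonic, then so is the objective in (4) as a function of $Y$, and so is its infimum. If $\mathcal V$ is positively homogeneous, substituting $\lambda Z$ for $Z$ gives $\mathcal R(\lambda Y|X)=\lambda\mathcal R(Y|X)$ for $\lambda>0$. The case $\lambda=0$ follows from (iii). $\square$

Taking $X$ constant shows that the infimum in (1) is attained. It also shows that $\mathcal R$ is a *regular measure of risk*: closed, convex, constancy equivalent, and larger than $E[Y]$ at every nonconstant $Y$. These facts are proved beforehand in [8, Theorem 2.2], and here they are a special case. The compactness lemma of [8] also allows $X$ to vary, as needed for the approximation results in Section 4 of that paper. We do not treat those results.

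Two examples, neither needed above, show the role of the step that excludes $s=0$.

**Example 1: Loss of closedness.** Identify $\mathcal L^2$ with $\mathbb R^2$ by taking two equally likely outcomes. Let $\mathcal F$ be $0$ on the closed convex set $\{(u,v)\mid |u|<1,\ v\ge u^2/(1-u^2)\}$ and $\infty$ elsewhere. Then $\mathcal F$ satisfies (2) and (3). Minimizing over $v$ leaves the function that is $0$ on $(-1,1)$ and $\infty$ elsewhere, which is not closed. So (2) and (3) alone do not imply the lemma.

**Example 2: Subregular errors.** Grechuk, Malandii, Rockafellar, and Uryasev [5] relax strict positivity to the requirement that each $Y\ne0$ have $\mathcal E(\lambda Y)>0$ for some $\lambda>0$. Lemma 3.2 still holds. Indeed, when $s=0$, multiplying (5) by $\lambda$ gives $\mathcal E(-\lambda Z)\le0$ for every $\lambda>0$, which again forces $Z=0$. The proof of Theorem 3.3 then gives everything except the strict inequality in (vii).

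## 4 Duality

The dual expression [8, Theorem 6.1] is (6) after a shift of the variable $Q$. Its assumption that $\mathcal R$ be finite is not needed.

**4.1 Theorem** (duality with moment matching) *Under the assumptions of Theorem 3.3, let $\mathcal Q=\operatorname{dom}\mathcal R^*$ be the risk envelope of $\mathcal R$. Then for every $Y\in\mathcal L^2$,*

$$
\mathcal R(Y|X)=\sup_{Q\in\mathcal Q}\big\{E[QY]-\mathcal R^*(Q)\ \big|\ E[QX]=E[X]\big\}.
$$

**Proof.** By (1) and the substitution $Y=W+c_0$,

$$
\mathcal R^*(Q)=\sup_{W\in\mathcal L^2,\,c_0\in\mathbb R}\{E[(Q-1)W]-\mathcal E(W)+c_0(E[Q]-1)\}.
$$

This equals $\mathcal E^*(Q-1)$ if $E[Q]=1$, and $\infty$ otherwise. Moreover, $Q-1\perp\mathcal Y(X)$ means exactly that $E[Q]=1$ and $E[QX]=E[X]$. Replace $Q$ by $Q-1$ in (6) and add $E[Y]$. $\square$

Every regular measure of risk $\mathcal R$ is covered, by a known construction from the quadrangle theory [9, 10]. Constancy equivalence gives $\mathcal R^*(Q)\ge c_0(E[Q]-1)$ for all $c_0$, so $E[Q]=1$ on $\mathcal Q$. By (3), $\mathcal R(Y-c_0)=\mathcal R(Y)-c_0$. The regular measure of error $\mathcal E(Y)=\mathcal R(Y)-E[Y]+|E[Y]|$ therefore satisfies

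$$
\mathcal E(Y-c_0)=\mathcal R(Y)-E[Y]+|E[Y]-c_0|,
$$

and (1) returns $\mathcal R$.

## References

[1] M. Baes, P. Koch-Medina, and C. Munari. Existence, uniqueness and stability of optimal portfolios of eligible assets. arXiv:1702.01936, 2017.

[2] J. M. Borwein and A. S. Lewis. Partially finite convex programming, Part I: Quasi relative interiors and duality theory. *Mathematical Programming*, 57:15–48, 1992.

[3] J. Dieudonné. Sur la séparation des ensembles convexes. *Mathematische Annalen*, 163:1–3, 1966.

[4] W. Farkas, P. Koch-Medina, and C. Munari. Measuring risk with multiple eligible assets. *Mathematics and Financial Economics*, 9:3–27, 2015.

[5] B. Grechuk, A. Malandii, R. T. Rockafellar, and S. Uryasev. The risk quadrangle in optimization: An overview with recent results and extensions. arXiv:2603.27370, 2026.

[6] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

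[7] R. T. Rockafellar. *Conjugate Duality and Optimization*. SIAM, 1974.

[8] R. T. Rockafellar and J. O. Royset. Measures of residual risk with connections to regression, risk tracking, surrogate models, and ambiguity. *SIAM Journal on Optimization*, 25(2):1179–1208, 2015. Statement numbers follow the manuscript of April 15, 2015.

[9] R. T. Rockafellar and S. Uryasev. The fundamental risk quadrangle in risk management, optimization and statistical estimation. *Surveys in Operations Research and Management Science*, 18:33–53, 2013.

[10] R. T. Rockafellar, S. Uryasev, and M. Zabarankin. Risk tuning with generalized linear regression. *Mathematics of Operations Research*, 33(3):712–729, 2008.

[11] J. O. Royset. Risk-adaptive approaches to stochastic optimization: A survey. arXiv:2212.00856, version of April 2024.
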